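\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\E{{\rm E}}
\def\V{{\rm V}}
\def\T{{\rm T}}
\def\eps{\varepsilon}
\newenvironment{hangref}{\begin{list}{}{\setlength{\itemsep}{0pt}%
\setlength{\parsep}{0pt}\setlength{\leftmargin}{\parindent}%
\setlength{\itemindent}{-\parindent}}}{\end{list}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Sample Mean-Variance Portfolio Selection:\\ Asymptotic Properties via the Efficient Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mean-variance portfolio problem on a compact convex set, with the mean vector and the covariance matrix estimated from data. Hu (2026) showed that the sample problem is strongly consistent and found the limit distribution of its optimal value, which is a supremum of normal variables over the Lagrange multipliers. We give a short, elementary proof of this theorem. To first order, the sample optimal value is the true efficient frontier at a shifted target return, plus the error in the estimated variance of the optimal portfolio. The theorem then follows from the one-sided derivatives of a convex function of one variable, the strong law of large numbers and the ordinary central limit theorem. The proof needs no functional limit theorem, no duality theorem and no multipliers for the sample problem.
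\end{abstract}

\section{Introduction}\label{sec:intro}

In the model of Markowitz (1952), an investor chooses the portfolio of least variance among those whose expected return reaches a target. The least variance, as a function of the target, is the efficient frontier. In applications the moments of the returns are replaced by sample moments, and one wants to know how this changes the optimal portfolio and the optimal value. The question is delicate because the estimated mean enters the constraint, so that the true optimal portfolio may be infeasible for the sample problem.

Ban et al. (2018) proved that the sample solution converges in probability. Hu (2026, Theorem 1) proved convergence with probability one (w.p.1) and derived the limit distribution of the optimal value, without requiring a unique Lagrange multiplier. That proof rewrites the model as a stochastic program and applies Theorems 7.55, 5.3, 5.5 and 5.11 of Shapiro et al. (2014). The last of these carries most of the weight. It belongs to the approach of Shapiro (1991), recently extended to minimax problems by Meitz and Shapiro (2025), which combines a central limit theorem (CLT) in a space of continuous functions, a functional delta method, and a theorem on the directional derivative of the optimal value.

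For linear portfolios one can avoid the function space by regarding the mean vector and the covariance matrix as a finite-dimensional parameter. The directional derivative theorem still has to be proved. It goes back to Gol'shtein (1972); see also Bonnans and Shapiro (2000, Theorem 4.24). The shortest earlier argument that we know compares saddle points of the true and the perturbed Lagrangians. Besides the convergence of the solutions, it requires strong duality for each perturbed problem, a uniform bound on the perturbed multipliers, and a proof that their limit points are multipliers of the true problem.

In this paper we remove these three steps as well. Near the optimal portfolio, the sampling errors in the mean and in the variance of a portfolio are almost constant. A constant error in the variance is simply added to the optimal value, and a constant error in the mean only moves the target. The sample optimal value can therefore be read off the \emph{true} frontier, and two feasibility checks make this rigorous. The same checks give consistency. Multipliers appear only as the slopes of the frontier.

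We borrow three classical ideas. Multipliers are subgradients of the optimal value as a function of the right-hand side (Rockafellar 1970, Theorem 29.1). Sequences that are feasible and optimal only in the limit were studied by Levitin and Polyak (1966). Bounding two optimal values by trying the solution of each problem in the other is the method of Danskin (1967). What we need from these ideas is proved below. The theorem is Hu's, and our contribution is the shorter route to it.

Section \ref{sec:MV} sets up the model. Section \ref{sec:asy} contains the whole proof, and Section \ref{sec:ext} applies the same expansion to heavy-tailed returns. We conclude in Section \ref{sec:con}.

\section{Mean-Variance Model}\label{sec:MV}

We work in the setting of Hu (2026). The return vector $\xi\in\Re^k$ has mean $\mu$ and a positive definite covariance matrix $\Sigma$. A portfolio $x$ lies in a compact convex set $X\subset\Re^k$ and has return $H(x,\xi)=x^\T\xi$. For a target $r$, the true problem is
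\begin{equation}\label{true}
v^*=\min\left\{x^\T\Sigma x:\ x\in X,\ \mu^\T x\ge r\right\}.
\end{equation}
Given independent copies $\xi_1,\xi_2,\ldots$ of $\xi$, let $\hat\mu=\frac1n\sum_{i=1}^n\xi_i$ and
\begin{equation}\label{est}
\hat\Sigma=\frac1n\sum_{i=1}^n(\xi_i-\hat\mu)(\xi_i-\hat\mu)^\T
=\frac1n\sum_{i=1}^n(\xi_i-\mu)(\xi_i-\mu)^\T-(\hat\mu-\mu)(\hat\mu-\mu)^\T .
\end{equation}
The sample problem is
\begin{equation}\label{sample}
v_n=\min\left\{x^\T\hat\Sigma x:\ x\in X,\ \hat\mu^\T x\ge r\right\},
\end{equation}
where a minimum over the empty set is $+\infty$. We impose the Slater condition.

\begin{assumption}\label{slater}
Some $\bar x\in X$ satisfies $\mu^\T\bar x>r$.
\end{assumption}

By compactness and strict convexity, Problem (\ref{true}) then has exactly one solution $x^*$. Let $x_n$ be any solution of Problem (\ref{sample}), when that problem is feasible.

Hu (2026) states the result with an auxiliary variable $t$, replacing the objective of Problem (\ref{true}) by
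\begin{equation}\label{lift}
\E\left[(H(x,\xi)-t)^2\right]=x^\T\Sigma x+(\mu^\T x-t)^2
\end{equation}
and that of Problem (\ref{sample}) by the corresponding sample average $x^\T\hat\Sigma x+(\hat\mu^\T x-t)^2$. Minimizing over $t\in\Re$ removes the last term. So the optimal values are unchanged, and the solutions are $(x^*,t^*)$ and $(x_n,t_n)$, where $t^*=\mu^\T x^*$ and $t_n=\hat\mu^\T x_n$. The set $\Lambda$ of Lagrange multipliers consists of those $\lambda\ge0$ for which $\lambda(\mu^\T x^*-r)=0$ and $(x^*,t^*)$ minimizes the Lagrangian $\E[(H(x,\xi)-t)^2]-\lambda(\mu^\T x-r)$ over $X\times\Re$.

\subsection{Asymptotic Properties}\label{sec:asy}

The efficient frontier of the true problem is
\[
f(s)=\min\left\{x^\T\Sigma x:\ x\in X,\ \mu^\T x\ge s\right\},\qquad s\in\Re,
\]
so that $f(r)=v^*$. We first check that the multipliers are its slopes at $r$.

\begin{proposition}\label{slopes}
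Under Assumption \ref{slater}, $f$ is Lipschitz near $r$, the set $\Lambda$ is a nonempty compact interval, and
\[
f(r+h)=v^*+\max_{\lambda\in\Lambda}\lambda h+o(|h|)\qquad\mbox{as }h\to0.
\]
\end{proposition}

\noindent\textbf{Proof.} The function $f$ is nondecreasing, and it is finite on $(-\infty,\mu^\T\bar x]$. It is convex, because $X$ and the variance are convex and the mean is linear. Its difference quotients are therefore monotone. Hence $f$ is Lipschitz near $r$, it has finite one-sided derivatives there, and the slopes of its supporting lines at $r$ form the interval $[f'_-(r),f'_+(r)]\subset[0,\infty)$.

By (\ref{lift}), a number $\lambda\ge0$ belongs to $\Lambda$ if and only if
\[
x^\T\Sigma x\ge v^*+\lambda(\mu^\T x-r)\qquad\mbox{for all }x\in X;
\]
note that this inequality at $x=x^*$ forces $\lambda(\mu^\T x^*-r)=0$. By the definition of $f$, the condition is equivalent to $f(s)\ge f(r)+\lambda(s-r)$ for all $s$. Thus $\Lambda=[f'_-(r),f'_+(r)]$, and the expansion is the definition of the one-sided derivatives. \hfill$\Box$

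\medskip

Now let
\[
a_n=x^{*\T}(\hat\Sigma-\Sigma)x^*,\qquad b_n=(\hat\mu-\mu)^\T x^*
\]
be the errors in the variance and in the mean of the single portfolio $x^*$. With $P$ the orthogonal projection onto the linear span of $X$, we measure the overall error by
\[
\eps_n=\|\hat\mu-\mu\|+\|P(\hat\Sigma-\Sigma)P\|,
\]
using the Euclidean and operator norms. Since $X$ is bounded, $x^\T(\hat\Sigma-\Sigma)x$ and $(\hat\mu-\mu)^\T x$ are $O(\eps_n)$ uniformly on $X$. Moreover, $x^\T(\hat\Sigma-\Sigma)x-a_n=(x+x^*)^\T(\hat\Sigma-\Sigma)(x-x^*)$, so for $x\in X$,
\begin{equation}\label{flat}
\big|x^\T(\hat\Sigma-\Sigma)x-a_n\big|\le\eps_n\|x+x^*\|\,\|x-x^*\|,\qquad
\big|(\hat\mu-\mu)^\T x-b_n\big|\le\eps_n\|x-x^*\|.
\end{equation}
The next proposition is the main step, and it is deterministic.

\begin{proposition}\label{shift}
Let Assumption \ref{slater} hold, and fix a realization of the sample for which $\eps_n\to0$. Then Problem (\ref{sample}) is feasible for large $n$, $x_n\to x^*$, and
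\[
v_n=f(r-b_n)+a_n+o(\eps_n).
\]
\end{proposition}

\noindent\textbf{Proof.} Call a sequence $z_n\in X$ \emph{minimizing} if $\liminf\mu^\T z_n\ge r$ and $\limsup z_n^\T\Sigma z_n\le v^*$. Every limit point of such a sequence solves Problem (\ref{true}). Hence $z_n\to x^*$ by compactness, and (\ref{flat}) gives
\begin{equation}\label{const}
z_n^\T\hat\Sigma z_n=z_n^\T\Sigma z_n+a_n+o(\eps_n),\qquad
\hat\mu^\T z_n=\mu^\T z_n+b_n+o(\eps_n).
\end{equation}

Fix $\eta>0$. For large $n$, let $y_n$ attain the minimum that defines $f(r-b_n+\eta\eps_n)$. This sequence is minimizing, since $f$ is continuous at $r$. By (\ref{const}), $\hat\mu^\T y_n\ge r+\eta\eps_n+o(\eps_n)\ge r$ for large $n$. So $y_n$ is feasible for Problem (\ref{sample}), and
\begin{equation}\label{upper}
v_n\le y_n^\T\hat\Sigma y_n=f(r-b_n+\eta\eps_n)+a_n+o(\eps_n).
\end{equation}
The right side tends to $v^*$. As $x_n^\T\Sigma x_n=v_n+O(\eps_n)$ and $\mu^\T x_n\ge r-O(\eps_n)$, the sequence $x_n$ is minimizing too, and so $x_n\to x^*$. By (\ref{const}), $\mu^\T x_n\ge r-b_n-\eta\eps_n$ for large $n$, and therefore
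\begin{equation}\label{lower}
v_n=x_n^\T\hat\Sigma x_n\ge f(r-b_n-\eta\eps_n)+a_n+o(\eps_n).
\end{equation}
If $L$ is a Lipschitz constant of $f$ near $r$, then (\ref{upper}) and (\ref{lower}) give $|v_n-f(r-b_n)-a_n|\le(L+1)\eta\eps_n$ for large $n$. Since $\eta$ was arbitrary, the expansion follows. \hfill$\Box$

\medskip

To state the limit distribution, let $(A,B)$ be a centered normal vector with the same covariance matrix as $\big((H(x^*,\xi)-t^*)^2,\ H(x^*,\xi)\big)$. The normal variables in Hu's theorem are, jointly in $\lambda$,
\[
Y(x^*,t^*,\lambda)=A-\lambda B .
\]
Their variances $\V[(H(x^*,\xi)-t^*)^2-\lambda H(x^*,\xi)]$ are finite exactly when
\begin{equation}\label{fourth}
\E\left[H(x^*,\xi)^4\right]<\infty .
\end{equation}
Condition (\ref{fourth}) is thus implicit in the definition of $Y$ in Hu (2026), and we state it explicitly. As in that paper, we fix a compact interval $T$ with $t^*$ in its interior and use a Lipschitz condition.

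\begin{assumption}\label{lip}
For some $\tilde K(\xi)$ with $\E[\tilde K(\xi)^2]<\infty$, the function $(x,t)\mapsto(H(x,\xi)-t)^2$ is w.p.1 Lipschitz on $X\times T$ with constant $\tilde K(\xi)$.
\end{assumption}

Our Assumption \ref{slater} is Hu's Assumption 1, and our Assumption \ref{lip} is the second half of Hu's Assumption 3. The other conditions imposed there are not needed.

\begin{theorem}[Hu 2026, Theorem 1]\label{main}
Under Assumption \ref{slater}, $v_n\to v^*$ and $(x_n,t_n)\to(x^*,t^*)$ w.p.1. If also Assumption \ref{lip} holds and $Y$ is defined, that is, (\ref{fourth}) holds, then
\[
\sqrt n\,(v_n-v^*)\Rightarrow\sup_{\lambda\in\Lambda}Y(x^*,t^*,\lambda),
\]
where $\Rightarrow$ is convergence in distribution. When $\Lambda=\{\lambda^*\}$, the limit is $N(0,\sigma^2)$ with
\[
\sigma^2=\V\left[\big(H(x^*,\xi)-\E[H(x^*,\xi)]\big)^2-\lambda^*H(x^*,\xi)\right].
\]
The same conclusions hold if $t$ is restricted to $T$ in the true and the sample problems.
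\end{theorem}

\noindent\textbf{Proof.} By (\ref{est}) and the strong law of large numbers, $\eps_n\to0$ w.p.1. Propositions \ref{slopes} and \ref{shift}, together with $b_n=O(\eps_n)$, show that w.p.1 we have $x_n\to x^*$ and
\begin{equation}\label{expansion}
v_n-v^*=\max_{\lambda\in\Lambda}\,(a_n-\lambda b_n)+o(\eps_n).
\end{equation}
In particular $v_n\to v^*$ and $t_n=\hat\mu^\T x_n\to t^*$ w.p.1.

Now let Assumption \ref{lip} and (\ref{fourth}) hold. For $x\in X$,
\[
(H(x,\xi)-t^*)^2\le(H(x^*,\xi)-t^*)^2+\tilde K(\xi)\|x-x^*\|,
\]
and the right side is square integrable. So $x^\T\xi$ has a finite fourth moment for every $x$ in $X$, and hence for every $x$ in its span. That is, $\E\|P\xi\|^4<\infty$. By (\ref{est}) and the CLT, $\sqrt n\,\eps_n$ is bounded in probability. Thus $\sqrt n$ times the remainder in (\ref{expansion}) tends to zero in probability. Also, by (\ref{est}),
\[
a_n=\frac1n\sum_{i=1}^n\left[(H(x^*,\xi_i)-t^*)^2-v^*\right]-b_n^2,\qquad
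b_n=\frac1n\sum_{i=1}^n\left[H(x^*,\xi_i)-t^*\right].
\]
Since $\sqrt n\,b_n^2\to0$ in probability, the bivariate CLT gives $\sqrt n\,(a_n,b_n)\Rightarrow(A,B)$. The map $(a,b)\mapsto\max_{\lambda\in\Lambda}(a-\lambda b)$ is continuous, so multiplying (\ref{expansion}) by $\sqrt n$ yields
\[
\sqrt n\,(v_n-v^*)\Rightarrow\max_{\lambda\in\Lambda}\,(A-\lambda B).
\]
For $\Lambda=\{\lambda^*\}$ the limit is $A-\lambda^*B$, which is centered normal with variance $\sigma^2$.

Finally, restrict $t$ to $T$. The true solution is unchanged. So is $\Lambda$, because the Lagrangian is convex and $t^*$ is interior to $T$. Moreover, w.p.1 we have $t_n\in T$ for large $n$. For these $n$ the restricted sample problem has value $v_n$, and each of its solutions solves the unrestricted one. All the conclusions therefore carry over. \hfill$\Box$

\medskip

The proof explains the supremum in the theorem. The limit equals $A-f'_+(r)B$ when $B<0$ and $A-f'_-(r)B$ when $B\ge0$. If the return of $x^*$ is underestimated, the investor is pushed up the frontier and pays its right slope. If it is overestimated, the investor moves down along the left slope. Several multipliers exist precisely when the frontier has a kink at $r$.

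\subsection{Setting Extensions}\label{sec:ext}

This subsection is not needed for Theorem \ref{main}. The expansion (\ref{expansion}) was obtained from second moments alone, so it remains available when fourth moments are infinite. Consider the distribution used in the experiments of Hu (2026), namely $\xi=\mu+R^\T\zeta$, where $R^\T R=\Sigma$ and the coordinates $\zeta^1,\ldots,\zeta^k$ are independent Student variables with $\nu$ degrees of freedom, scaled to unit variance. Let $2<\nu<4$, and let Assumption \ref{slater} hold.

We use the stable limit theorem (Feller 1971, Section XVII.5). If $W_1,W_2,\ldots$ are independent copies of $W\ge0$ and $\Pr\{W>u\}\sim cu^{-\alpha}$ with $c>0$ and $1<\alpha<2$, then $n^{-1/\alpha}\sum_{i=1}^n(W_i-\E[W])$ converges in distribution to a nondegenerate $\alpha$-stable law that is totally skewed to the right. Applied to $W=(\zeta^j)^2$ with $\alpha=\nu/2$, it gives independent limits $S_1,\ldots,S_k$.

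Put $\tau_n=n^{1-2/\nu}$, so that $\tau_n=o(\sqrt n)$. The variables $\zeta^j$ and $\zeta^j\zeta^l$ with $j\ne l$ are centered and have finite variance, so their sample means are negligible after multiplication by $\tau_n$. Hence $\tau_n(\hat\mu-\mu)\to0$ in probability and, by (\ref{est}), $\tau_n(\hat\Sigma-\Sigma)\Rightarrow R^\T{\rm diag}(S_1,\ldots,S_k)R$. In particular $\tau_n\eps_n$ is bounded in probability, and (\ref{expansion}) gives
\begin{equation}\label{stable}
n^{1-2/\nu}\,(v_n-v^*)\Rightarrow\sum_{j=1}^k(Rx^*)_j^2\,S_j .
\end{equation}
For $\nu=3$ and $x^*\ne0$, the error is of order $n^{-1/3}$ and its limit has a heavy right tail. This agrees with the skewed density that Hu (2026) observed by simulation.

The result also shows that (\ref{fourth}) cannot be left out of Theorem \ref{main}. Take $k=1$, $X=\{1\}$, $r<\mu$ and $\nu=3$. Assumptions \ref{slater} and \ref{lip} hold, the latter with $\tilde K(\xi)=2|\xi|+2\max_{t\in T}|t|$, and so do the remaining parts of Hu's Assumptions 1--3. Yet by (\ref{stable}), $\sqrt n\,(v_n-v^*)$ is not bounded in probability.

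\section{Conclusion}\label{sec:con}

We have derived the consistency and the limit distribution of the sample mean-variance model from the single expansion $v_n=f(r-b_n)+a_n+o(\eps_n)$. Its proof uses only the compactness of $X$, the uniqueness of $x^*$ and the Lipschitz continuity of the true frontier near the target. Uniqueness is automatic in this model, because $\Sigma$ is positive definite. Stochastic programs with several optimal solutions, which the general theory of Shapiro et al. (2014) also covers, are outside the scope of the argument.

\section*{References}

\begin{hangref}

\item Ban, G.-Y., N. El Karoui, A. E. B. Lim. 2018. Machine learning and portfolio optimization. {\it Management Science}, {\bf 64}(3) 1136-1154.

\item Bonnans, J. F., A. Shapiro. 2000. {\it Perturbation Analysis of Optimization Problems}. Springer, New York.

\item Danskin, J. M. 1967. {\it The Theory of Max-Min and Its Application to Weapons Allocation Problems}. Springer, New York.

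\item Feller, W. 1971. {\it An Introduction to Probability Theory and Its Applications}, Vol. II, Second Edition. Wiley, New York.

\item Gol'shtein, E. G. 1972. {\it Theory of Convex Programming}. Translations of Mathematical Monographs 36, American Mathematical Society, Providence.

\item Hu, Z. 2026. Mean-variance portfolio selection: Statistical properties and distributionally robust optimization. arXiv:2610.15025.

\item Levitin, E. S., B. T. Polyak. 1966. Convergence of minimizing sequences in conditional extremum problems. {\it Soviet Mathematics Doklady}, {\bf 7} 764-767.

\item Markowitz, H. 1952. Portfolio selection. {\it The Journal of Finance}, {\bf 7}(1) 77-91.

\item Meitz, M., A. Shapiro. 2025. Minimax asymptotics. arXiv:2504.11269.

\item Rockafellar, R. T. 1970. {\it Convex Analysis}. Princeton University Press, Princeton.

\item Shapiro, A. 1991. Asymptotic analysis of stochastic programs. {\it Annals of Operations Research}, {\bf 30} 169-186.

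\item Shapiro, A., D. Dentcheva, A. Ruszczy\'nski. 2014. {\it Lectures on Stochastic Programming: Modeling and Theory}, Second Edition. SIAM, Philadelphia.

\end{hangref}

\end{document}
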